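# Convexity recognition of the union of a fixed number of polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether the union of $k$ rational convex polyhedra in $\mathbb R^d$ is convex, where $d$ is part of the input. For polyhedra given by points and rays (V-polyhedra), Bemporad, Fukuda and Torrisi solved the case $k=2$ and left $k\ge3$ open. We give a polynomial algorithm for every fixed $k$. With $n$ generators in total, it solves $O(n^k)$ linear programs and takes time $n^{k+1}$, up to a factor polynomial in $d$ and the bit length. A smaller exponent would beat exhaustive search for a quantified orthogonal vectors problem. If descriptions by $m$ inequalities in total are also given, we obtain, for fixed $k$, a strongly polynomial algorithm using $O(dnm+n^{k-1}m)$ operations. For bounded V-polyhedra, the problem is polynomial even for arbitrary $k$, provided that each point lies in a bounded number of them. Finally, nonconvexity is W[1]-hard with parameter $k+d$, even when both descriptions are given.

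*Keywords:* Polyhedron; Union; Convexity; Nerve

## 1. Introduction

A convex polyhedron can be given by inequalities (an *H-polyhedron*), by generating points and rays (a *V-polyhedron*), or in both ways (a *VH-polyhedron*). Bounded polyhedra are called *polytopes*. In variable dimension one representation may be exponentially longer than the other, so the complexity of a problem has to be studied for each form of input.

This paper concerns the problem of deciding whether the union of $k$ convex polyhedra in $\mathbb R^d$ is convex. It arises whenever one wishes to merge regions without changing their union, as in explicit optimal control [6] and program analysis [2]. We write $n$ for the total number of generators, $m$ for the total number of inequalities, and $L$ for the largest bit length of an input number.

Bemporad, Fukuda and Torrisi [6] gave polynomial algorithms for $k=2$ in all three representations, and a method for $k$ H-polyhedra that solves $O(m^k)$ linear programs (LPs). With Finschi, they proved that a union of $k$ V-polytopes is convex if and only if it contains every simplex spanned by at most $k$ generators. They did not obtain an algorithm from this criterion, and left the case of $k\ge3$ V-polyhedra open. Bárány and Fukuda [3] showed that it is enough to consider the $n_1\cdots n_k$ simplices that use one generator of each polytope, where the $i$th polytope has $n_i$ generators. Their criterion still asks whether a simplex is covered by polytopes whose facets are unknown. Elbassioni and Tiwary [9] proved that the problem is coNP-complete when $k$ is part of the input. Bagnara, Hill and Zaffanella [2] reduced the time for two VH-polyhedra to $O(dnm)$. We know of no earlier polynomial algorithm for three V-polytopes.

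We solve the V-problem for every fixed $k$, bounded or not, in time $n^{k+1}\operatorname{poly}(d,L)$ (Proposition 1). The algorithm rests on a finite covering criterion, Theorem 4. For polytopes this criterion also replaces the number $k$ in the theorem of [6] by $\min(k,t+1)$, where $t$ is the largest number of polytopes with a common point. This gives a polynomial algorithm for bounded $t$ and arbitrary $k$. For a fixed number of polytopes, we can also compute the $\ell_1$ or $\ell_\infty$ Hausdorff distance between the union and its convex hull (Proposition 3). Theorem 5 shows that, for polytopes, it suffices to test flats spanned by generators of only two of them. For fixed $k$ and $n_1\le\dots\le n_k$, the number of LPs then drops to $O(\Phi)$, where

$$\Phi:=\max_{1\le r\le k-1} n_{k-r}^{\,r}\,n_{k-r+1}\ \le\ n_1\cdots n_k. \tag{1}$$

Theorem 3 extends the criterion of [2] to $k$ polyhedra. For fixed $k$ it leads to a strongly polynomial VH-algorithm with $O(dnm+n^{k-1}m)$ operations (Proposition 4).

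Our lower bounds are conditional. For V- and H-polytopes, the exponent $k+1$ can be lowered only if the same is possible for a quantified orthogonal vectors problem (Theorem 6). Unless $\mathrm{FPT}=\mathrm W[1]$, no exponent independent of $k$ is possible in any of the three representations (Theorem 7). We do not determine the best exponent in the VH case.

The topological tools are classical. Aumann [1] characterized convex sets by the acyclicity of their sections, and Klee [12] studied intersection patterns of convex sets with convex union. De Silva and Ghrist [8] used homology to certify coverage in sensor networks. Bei, Chen and Zhang [5] made algorithmic use of the components of the complement of a union of convex sets. The descent to a face in our proof of Theorem 5 comes from the proof of [6, Theorem 5].

## 2. Preliminaries on convex polyhedra and nerves

Let $P_1,\dots,P_k$ be nonempty convex polyhedra in $\mathbb R^d$, with $k\ge2$, and put $P:=\bigcup_iP_i$ and $[k]:=\{1,\dots,k\}$. We write their representations as

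$$P_i=\operatorname{conv}(V_i)+\operatorname{cone}(R_i)=\{x: h(x)\le0\text{ for all }h\in H_i\},$$

where $H_i$ is a finite set of affine functions. For polytopes, $R_i=\emptyset$. Thus $n_i=|V_i|+|R_i|$, $n=\sum_i n_i$ and $m=\sum_i|H_i|$; we assume $m\ge1$. In algorithmic statements all data are rational. When $k$ is fixed, implied constants and polynomials may depend on $k$.

Put $V:=\bigcup_iV_i$ and $K:=\operatorname{conv}(V)+\operatorname{cone}(\bigcup_iR_i)$. The set $P$ is closed and $K$ is its closed convex hull. Hence $P$ is convex if and only if $K\subseteq P$.

For a nonempty polyhedron $Q=\operatorname{conv}(W)+\operatorname{cone}(R)$, define

$$G(Q):=(W\times\{1\})\cup(R\times\{0\}),\qquad \widehat Q:=\operatorname{cone}G(Q).$$

**Lemma 1.** *For nonempty $J\subseteq[k]$, we have $Q\subseteq\bigcup_{j\in J}P_j$ if and only if $\operatorname{conv}G(Q)\subseteq\bigcup_{j\in J}\widehat P_j$.*

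**Proof.** We have $x\in Q$ exactly when $(x,1)\in\widehat Q$, and likewise for each $P_j$. By scaling, the first inclusion therefore says that the cones $\widehat P_j$, $j\in J$, cover the points of $\operatorname{conv}G(Q)$ with positive last coordinate. These points are dense in $\operatorname{conv}G(Q)$, and the cones are closed. □

The *nerve* $\mathcal N$ of sets $X_1,\dots,X_k$ is the simplicial complex consisting of $\emptyset$ and all nonempty $I\subseteq[k]$ with $\bigcap_{i\in I}X_i\ne\emptyset$. Let $\mathcal N_r$ be the set of its members of cardinality $r$. Let $\partial_r:\mathbb Q^{\mathcal N_r}\to\mathbb Q^{\mathcal N_{r-1}}$ be the simplicial boundary map, with $\partial_0=0$. For $r\ge0$, the number

$$\eta_r(\mathcal N):=|\mathcal N_r|-\operatorname{rank}\partial_r-\operatorname{rank}\partial_{r+1} \tag{2}$$

is the reduced rational Betti number of $\mathcal N$ in dimension $r-1$. We need two standard results.

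**Theorem 1** (Nerve theorem; see [4, Section 3]). *The union of finitely many compact convex sets in $\mathbb R^d$ is homotopy equivalent to their nerve.*

**Theorem 2** (Alexander duality [11, Section 3.3]). *If $X$ is a nonempty, compact, locally contractible, proper subset of the sphere $\mathbb S^r$, then $\widetilde H_0(\mathbb S^r\setminus X;\mathbb Z)\cong\widetilde H^{r-1}(X;\mathbb Z)$.*

An *$r$-flat* is an affine subspace of dimension $r$. If $X$ is a compact subset of a flat $A$, a *hole* of $X$ in $A$ is a bounded connected component of $A\setminus X$. We write $\partial Q$ for the relative boundary of a polytope $Q$.

**Lemma 2.** *Let $X_1,\dots,X_p$ be compact convex subsets of an $r$-flat $A$, with union $X$ and nerve $\mathcal N$.*

(a) *The number of holes of $X$ in $A$ is $\eta_r(\mathcal N)$.*

(b) *If $r\ge1$, every hole lies in $\operatorname{conv}(X)$.*

(c) *If $r\ge1$ and there is a hole, then $p\ge r+1$, and some $r$ of the sets have a common point.*

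(d) *If an $r$-polytope $Q\subseteq A$ satisfies $\partial Q\subseteq X$ and $Q\not\subseteq X$, then there is a hole.*

**Proof.** (a) If $r=0$ or $X=\emptyset$, this is immediate from (2). Otherwise, add a point at infinity to $A$ to obtain $\mathbb S^r$. The holes are the components of $\mathbb S^r\setminus X$ that avoid this point, so their number is the rank of $\widetilde H_0(\mathbb S^r\setminus X;\mathbb Z)$. The set $X$ is locally star-shaped, hence locally contractible. Apply Theorems 2 and 1.

(b) A point of $A$ outside $\operatorname{conv}(X)$ is the origin of a ray in $A$ that misses $X$.

(c) By (a), the kernel of $\partial_r$ is nonzero. A single face has nonzero boundary, so $\mathcal N$ has at least two members of cardinality $r$.

(d) A component of $A\setminus X$ that meets $Q$ avoids $\partial Q$, and so lies in $Q$. □

## 3. Key theorem for H-polyhedra

For $h\in H_i$, define

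$$F_i(h):=\{x\in P_i:h(x)=0\},\qquad J(h):=\{j: h(x)>0\text{ for some }x\in P_j\}.$$

The next theorem reduces convexity to covering problems. Since $i\notin J(h)$, each of them has at most $k-1$ covering polyhedra.

**Theorem 3.** *The set $P$ is convex if and only if*

$$F_i(h)\subseteq\bigcup_{j\in J(h)}P_j\quad\text{for all } i\in[k]\text{ and all }h\in H_i\text{ with }J(h)\neq\emptyset. \tag{3}$$

**Proof.** Suppose that $P$ is convex. Let $x\in F_i(h)$, and choose $z\in P$ with $h(z)>0$. The segment $(x,z]$ lies in $P$ and $h$ is positive on it. It therefore lies in the closed set $\bigcup_{j\in J(h)}P_j$, and so does $x$.

Now suppose that $P$ is not convex. Call $x\in P$ an *exit point* if $(x,y]\cap P=\emptyset$ for some $y\in\operatorname{conv}(P)\setminus P$. Every segment $[y,z]$ with $y\in\operatorname{conv}(P)\setminus P$ and $z\in P$ contains an exit point, namely the point of $[y,z]\cap P$ nearest to $y$.

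Let $T(x)$ be the set of functions in $\bigcup_iH_i$ that vanish at $x$. Choose an exit point $x$ with $|T(x)|$ minimum. Let $B$ be an open ball about $x$ in which no function of $\bigcup_iH_i\setminus T(x)$ has a zero. We may take the corresponding point $y$ in $B$.

Choose $i$ with $x\in P_i$. As $y\notin P_i$, some $h\in H_i$ satisfies $h(x)\le0<h(y)$. This function has a zero in $B$, so $h\in T(x)$ and $x\in F_i(h)$. Moreover $J(h)\ne\emptyset$, because $y\in\operatorname{conv}(P)$.

If (3) held, then $x\in P_j$ for some $j\in J(h)$. By convexity of $P_j$, there would be a point $z\in P_j\cap B$ with $h(z)>0$. The segment $[y,z]$ lies in $B$, and $h$ is positive on it. An exit point $x'$ on this segment would satisfy $T(x')\subseteq T(x)\setminus\{h\}$, contrary to the choice of $x$. □

**Remark 1.** For $k=2$, condition (3) can be checked on the generators of $F_i(h)$. This gives a symmetric form of [2, Theorem 3.2].

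## 4. Key theorems for V-polyhedra

We first treat coverings by arbitrary closed convex sets.

**Theorem 4.** *Let $G\subseteq\mathbb R^d$ be finite, and let $C_1,\dots,C_k$ be closed convex sets, where $k\ge1$. Suppose that no point of $\operatorname{conv}(G)$ lies in more than $t$ of them, and put $\tau:=\min(k,d+1,t+1)$. For $S\subseteq G$, let $\mathcal N(S)$ be the nerve of the sets $C_i\cap\operatorname{conv}(S)$. Then*

$$\operatorname{conv}(G)\subseteq\bigcup_{i}C_i\iff \eta_{|S|-1}(\mathcal N(S))=0\ \text{ for all }S\subseteq G\text{ with }1\le|S|\le\tau. \tag{4}$$

*The equivalence remains true if $\tau$ is replaced by a larger number.*

**Proof.** If $\operatorname{conv}(G)$ is covered, then for every nonempty $S\subseteq G$ the sets $C_i\cap\operatorname{conv}(S)$ have union $\operatorname{conv}(S)$. By Theorem 1, all reduced Betti numbers of $\mathcal N(S)$ vanish.

Otherwise, choose an inclusion-minimal $S\subseteq G$ whose convex hull is not covered. By Carathéodory's theorem, $S$ is affinely independent. Thus $\operatorname{conv}(S)$ is a simplex of dimension $r:=|S|-1\le d$, and its boundary is covered by minimality. Parts (d) and (a) of Lemma 2 give $\eta_r(\mathcal N(S))\ne0$. If $r=0$, then $|S|\le\tau$ trivially. If $r\ge1$, part (c) gives $r+1\le k$ and $r\le t$, so again $|S|\le\tau$. □

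In the rest of this section the $P_i$ are polytopes. Taking $G=V$ and $C_i=P_i$, we see that $P$ is convex as soon as it contains all simplices spanned by at most $\min(k,d+1,t+1)$ generators.

Theorem 4 also measures the failure of convexity. Fix a norm. For nonempty $S\subseteq V$ and nonempty $I\subseteq[k]$, put

$$\delta:=\max_{x\in K}\operatorname{dist}(x,P),\qquad \mu(S,I):=\min_{x\in\operatorname{conv}(S)}\ \max_{i\in I}\operatorname{dist}(x,P_i).$$

Let $\mathcal N^\rho(S)$ consist of $\emptyset$ and all $I$ with $\mu(S,I)\le\rho$.

**Corollary 1.** *For $\rho\ge0$, we have $\delta\le\rho$ if and only if $\eta_{|S|-1}(\mathcal N^\rho(S))=0$ for all $S\subseteq V$ with $1\le|S|\le k$. Moreover, $\delta$ is one of the numbers $\mu(S,I)$ with $|S|\le k$.*

**Proof.** Apply Theorem 4 to the sets $C_i=\{x:\operatorname{dist}(x,P_i)\le\rho\}$. The resulting condition depends only on which of the numbers $\mu(S,I)$, $|S|\le k$, are at most $\rho$. Zero is among these numbers, so the least $\rho\ge0$ satisfying the condition is among them too. □

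For convexity recognition, fewer tests suffice. Let $1\le r\le k-1$. A *test flat* of dimension $r$ is an $r$-flat spanned by $r$ points of $V_i$ and one point of $V_j$, for some $i<j\le k-r+1$. For any flat $A$, let $\mathcal N[A]$ be the nerve of $P_1\cap A,\dots,P_k\cap A$.

**Theorem 5.** *For polytopes $P_1,\dots,P_k$, listed in any order, the following statements are equivalent:*

(a) *$P$ is not convex.*

(b) *For some test flat $A$, the set $F=A\cap K$ is a face of $K$ with $\partial F\subseteq P$ and $F\not\subseteq P$.*

(c) *For some test flat $A$, we have $\eta_{\dim A}(\mathcal N[A])\ne0$.*

**Proof.** Parts (d) and (a) of Lemma 2 show that (b) implies (c). If (c) holds, parts (a) and (b) of that lemma give a point of $\operatorname{conv}(P\cap A)\setminus P$, so $P$ is not convex.

Assume (a), and let $F$ be a minimal face of $K$ not contained in $P$. Then $\partial F\subseteq P$. The vertices of $K$ belong to $P$, so $r:=\dim F\ge1$. Put $A:=\operatorname{aff}(F)$, so that $F=A\cap K$. We show that $A$ is a test flat.

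Since $F$ is a face of $K$, we have $F_i:=P_i\cap F=\operatorname{conv}(V_i\cap F)$. Let

$$J:=\{i:\dim F_i\ge r-1\},$$

where $\dim\emptyset=-1$. The sets $F_i$ with $i\notin J$ meet each facet of $F$ in a nowhere dense subset of that facet. Hence the closed sets $F_i$, $i\in J$, already cover $\partial F$. They do not cover $F$, so $|J|\ge r+1$ by parts (d) and (c) of Lemma 2. In particular, $r\le k-1$. Let $i:=\min J$.

Suppose first that $\dim F_i=r$. Let $j$ be the second smallest element of $J$; then $j\le k-r+1$. Any point of $V_j\cap F$ can be completed to an affine basis of $A$ by $r$ points of $V_i\cap F$.

Suppose next that $\dim F_i=r-1$. Let $J':=\{j\in J:F_j\not\subseteq\operatorname{aff}(F_i)\}$. The set $F\cap\operatorname{aff}(F_i)$ and the sets $F_j$, $j\in J'$, together cover $\partial F$. They do not cover $F$, because $F\setminus P$ is nonempty and relatively open in $F$, and so is not contained in $\operatorname{aff}(F_i)$. Lemma 2 gives $|J'|\ge r$. Thus $j:=\min J'$ satisfies $i<j\le k-r+1$. Choose an affine basis of $\operatorname{aff}(F_i)$ from $V_i\cap F$, and add a point of $V_j\cap F$ outside $\operatorname{aff}(F_i)$. These points span $A$. □

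**Remark 2.** For $k=2$, the face in (b) is an edge of $K$, which $P_1$ and $P_2$ meet in disjoint, possibly degenerate, segments. Their facing endpoints $v\in V_1$ and $w\in V_2$ satisfy $(v,w)\cap P=\emptyset$. This recovers the strong form of [6, Theorem 4].

## 5. Algorithms for V-polyhedra

In standard form, each LP in this section has $O(kd)$ equations and $O(n+kd)$ variables. We need only its feasibility or its optimal value. For fixed $k$, these can be found in time $n\operatorname{poly}(d,L)$, as follows.

By Farkas' lemma and duality, we may work with a polyhedron of dimension $O(kd)$, for which a scan of the $O(n+kd)$ inequalities is a separation oracle. The ellipsoid method decides emptiness and optimizes with a number of steps and oracle calls that is polynomial in the dimension and the encoding length of a single inequality and of the objective [10, Theorem 6.4.9].

The first algorithm accepts unbounded polyhedra. It applies Theorem 4 in $\mathbb R^{d+1}$, with $G=\bigcup_iG(P_i)$ and $C_i=\widehat P_i$. A nonempty set $I$ belongs to $\mathcal N(S)$ exactly when the following system is feasible:

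$$\sum_{s\in S}\lambda_ss=\sum_{g\in G(P_i)}\nu_{ig}\,g\quad(i\in I),\qquad\sum_{s\in S}\lambda_s=1,\qquad\lambda,\nu\ge0. \tag{5}$$

**Algorithm 5.1.**

1. **let** $G:=\bigcup_iG(P_i)$ and $\tau:=\min(k,d+2)$;
2. **for** each $S\subseteq G$ with $1\le|S|\le\tau$ **do**
3. &emsp;test (5) for every nonempty $I\subseteq[k]$ of size $|S|-1$ or $|S|$;
4. &emsp;compute $\eta_{|S|-1}(\mathcal N(S))$ by (2); **if** it is nonzero, **return** nonconvex;
5. **endfor**;
6. scan $G$, deleting each element that lies in the cone of the other remaining elements;
7. **return** the points and rays corresponding to $G$.

**Proposition 1.** *Algorithm 5.1 decides whether $P$ is convex and, if it is, returns a V-representation without redundant generators.*

(a) *For fixed $k$, it solves $O(n^k)$ LPs and takes time $n^{k+1}\operatorname{poly}(d,L)$.*

(b) *If $k$ is part of the input, it takes time $n^{O(\min(k,d))}\operatorname{poly}(d,L)$.*

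(c) *If the $P_i$ are polytopes and no point lies in more than $t$ of them, it can be run in time $n^{O(t)}\operatorname{poly}(d,L)$, for arbitrary $k$.*

**Proof.** By Lemma 1 and Theorem 4, step 6 is reached exactly when $K\subseteq P$. That step preserves $\operatorname{cone}(G)=\widehat K$ and leaves no redundant generator. It needs at most $n$ LPs.

For fixed $k$, there are $O(n^k)$ sets $S$. Each requires $O(1)$ LPs and two rank computations of bounded size. This proves (a).

In general $k\le n$, so the number of pairs $(S,I)$ and the sizes of the matrices are $n^{O(\tau)}$. This proves (b).

In (c), we have $\operatorname{conv}(G)=K\times\{1\}$, so Theorem 4 allows $\tau=\min(k,t+1)$. If $t$ is not given, its least admissible value is found by testing subfamilies of increasing size for a common point. This takes $k^{O(t)}$ LPs. □

The second algorithm is for polytopes and uses Theorem 5. If $A=\operatorname{aff}(S)$, membership in $\mathcal N[A]$ is tested by (5) for the points $(s,1)$, $s\in S$, without the sign restriction on $\lambda$.

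**Algorithm 5.2.**

1. order the polytopes so that $n_1\le\dots\le n_k$;
2. **for** each test flat $A$ **do**
3. &emsp;compute $\mathcal N[A]$;
4. &emsp;**if** $\eta_{\dim A}(\mathcal N[A])\ne0$, **return** nonconvex;
5. **endfor**;
6. remove the redundant points of $V$; **return** $V$.

**Proposition 2.** *For fixed $k$, Algorithm 5.2 decides whether a union of $k$ V-polytopes is convex by solving $O(\Phi)$ LPs, with $\Phi$ as in (1). If the union is convex, it returns its vertices. Otherwise, $O(1)$ further LPs yield a rational point of $K\setminus P$.*

**Proof.** Correctness follows from Theorem 5. For $i<j\le k-r+1$, there are at most $n_i^rn_j\le\Phi$ choices of spanning points, and each needs fewer than $2^k$ LPs. Step 6 needs at most $n\le k\Phi$ LPs.

To find an uncovered point, let $A$ be an $r$-flat, $r\ge1$, in which $P\cap A$ has a hole $U$. Step 4 supplies such a flat. Choose a coordinate $x_c$ that is not constant on $A$, and put $A_\theta:=\{x\in A:x_c=\theta\}$. Compute the minimum and maximum of $x_c$ on every nonempty set $A\cap\bigcap_{i\in I}P_i$ with $I\ne\emptyset$. Let $\theta_1<\dots<\theta_p$ be the values obtained. These computations determine $\mathcal N[A_\theta]$ for all $\theta$, and this nerve is constant on each interval $(\theta_j,\theta_{j+1})$.

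The hole $U$ is open in $A$ and lies in $\operatorname{conv}(P\cap A)$. It therefore meets $A_\theta$ for some $\theta$ in one of these intervals. A component of $A_\theta\setminus P$ that meets $U$ is contained in $U$, and so is a hole in $A_\theta$. By Lemma 2(a), the slice at the midpoint of that interval also has a hole.

We can thus find a midpoint slice with a hole by evaluating $\eta_{r-1}$, and repeat the procedure in that slice. After $r\le k-1$ rounds we reach a point outside $P$. By the last round, this point lies between two points of $P$, so it belongs to $K$. The number of rounds is bounded, so all bit lengths remain polynomial in $d$ and $L$. □

**Proposition 3.** *For a fixed number $k$ of V-polytopes, the Hausdorff distance $\delta$ between $P$ and $\operatorname{conv}(P)$ in the $\ell_1$ or $\ell_\infty$ norm can be computed exactly in time $n^{k+1}\operatorname{poly}(d,L)$.*

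**Proof.** For these norms, each of the $O(n^k)$ numbers $\mu(S,I)$ in Corollary 1 is the value of an LP of the size stated above. Sort these numbers and find $\delta$ among them by binary search. By the corollary, a comparison requires $O(n^k)$ rank computations of bounded size and no further LP. □

## 6. Algorithm for VH-polyhedra

When both representations are available, we can combine Theorems 3 and 4. Subsets of at most $k-1$ generators then suffice, and all LPs have bounded dimension.

For $h(x)=a^{\mathrm T}x-\alpha$, put $\widehat h(x,\xi):=a^{\mathrm T}x-\alpha\xi$. Since $P_j$ is nonempty,

$$\widehat P_j=\{(x,\xi):\xi\ge0,\ \widehat h(x,\xi)\le0\text{ for all }h\in H_j\}. \tag{6}$$

Let $\mathcal N(S)$ again be the nerve of the sets $\widehat P_j\cap\operatorname{conv}(S)$. Write $\mathcal N(S)|_J$ for the subcomplex of its members contained in $J$.

**Algorithm 6.1.**

1. tabulate $\widehat h(g)$ for all $h\in\bigcup_iH_i$ and $g\in\bigcup_iG(P_i)$;
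2. determine all sets $J(h)$, and **let** $H_i'$ consist of the $h\in H_i$ that vanish at some point of $V_i$ and have $J(h)\ne\emptyset$;
3. **for** each $i\in[k]$ and each $S\subseteq G(P_i)$ with $1\le|S|\le k-1$ **do**
4. &emsp;compute $\mathcal N(S)$;
5. &emsp;**if** some $h\in H_i'$ has $\widehat h=0$ on $S$ and $\eta_{|S|-1}(\mathcal N(S)|_{J(h)})\ne0$, **return** nonconvex;
6. **endfor**;
7. **return** convex.

**Proposition 4.** *For fixed $k$, Algorithm 6.1 decides whether a union of $k$ VH-polyhedra is convex. It is strongly polynomial and uses $O(dnm+n^{k-1}m)$ arithmetic operations.*

**Proof.** The face $F_i(h)$ is nonempty exactly when $h$ vanishes at a point of $V_i$. In that case it is generated by the points and rays whose images in $G(P_i)$ are zeros of $\widehat h$. By Lemma 1 and Theorem 4, applied to the at most $k-1$ cones indexed by $J(h)$, the algorithm tests precisely the inclusions (3). Correctness follows from Theorem 3.

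Step 1 takes $O(dnm)$ operations. We have $j\in J(h)$ exactly when $\widehat h(g)>0$ for some $g\in G(P_j)$, so step 2 takes $O(nm)$ operations.

There are $O(n^{k-1})$ sets $S$. Write a point of $\operatorname{conv}(S)$ as $\sum_s\lambda_ss$. By (6), each membership test for $\mathcal N(S)$ is an LP with at most $k-1$ variables and $O(m)$ constraints, whose coefficients come from the table. In fixed dimension, Megiddo's algorithm [14] is strongly polynomial and uses a number of operations linear in the number of constraints. Thus step 4 takes $O(m)$ operations, and so does step 5. □

## 7. Lower bounds

In the *$k$-orthogonal vectors problem* ($k$-OV), we are given $k$ families of at most $N$ subsets of $[D]$. We ask whether one can choose a set from each family so that the intersection is empty. The $k$-OV hypothesis states that no algorithm does this in time $N^{k-\varepsilon}\operatorname{poly}(D)$ for any $\varepsilon>0$; see [7].

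In the quantified problem $\forall^k\exists$-OV, we are given nonempty families $\mathcal A_1,\dots,\mathcal A_k,\mathcal B$ of at most $N$ subsets of $[D]$. We ask whether

$$\forall a_1\in\mathcal A_1\ \cdots\ \forall a_k\in\mathcal A_k\ \ \exists b\in\mathcal B:\quad b\subseteq a_1\cup\dots\cup a_k. \tag{7}$$

Complementing the $a_i$ gives the usual formulation by orthogonality. Exhaustive search takes time $N^{k+1}\operatorname{poly}(D)$. For $k=2$, the optimality of this exponent is a hypothesis of Bringmann and Chaudhury [7].

The results of this section are reductions. They do not use the Exponential Time Hypothesis, whose refutation was announced in 2026; see [15].

**Lemma 3.** *Fix $k\ge2$. From an instance of (7) with $\emptyset\notin\mathcal B$, one can construct in time $N\operatorname{poly}(D)$ each of the following families in $\mathbb R^{D+k}$:*

(a) *$k$ V-polytopes with $O(N+D)$ generators;*

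(b) *$k$ H-polytopes with $O(N+D)$ inequalities.*

*In both cases $L=O(\log(D+k))$, and the union is convex if and only if (7) holds.*

**Proof.** (a) Let $e_1,\dots,e_D,f_1,\dots,f_k$ be the standard basis, and put $\chi(a):=\sum_{c\in a}e_c$. Define

$$U_i:=\{\chi(a)+f_i:a\in\mathcal A_i\},\qquad w_b:=\chi(b)+f_1+\dots+f_k,$$

$$W:=\{e_1,\dots,e_D\}\cup\{w_b:b\in\mathcal B\},\qquad C_i:=\operatorname{cone}\Big(W\cup\bigcup_{j\ne i}U_j\Big).$$

Let $P_i$ be the section of $C_i$ by the hyperplane of coordinate sum 1. Its generators are obtained by scaling those of $C_i$. Let $C$ be the cone generated by $W$ and all the $U_j$. As $k\ge2$, every generator of $C$ lies in some $C_i$. Hence $P$ is convex exactly when the $C_i$ cover $C$.

Assume (7), and represent $x\in C$ as a nonnegative combination of the generators that uses as few members of $\bigcup_jU_j$ as possible. Suppose that it uses a vector $\chi(a_j)+f_j$ for every $j$. For a set $b$ as in (7), the sum of these $k$ vectors is $w_b$ plus a nonnegative combination of the $e_c$. We can therefore decrease their coefficients equally until one vanishes, and compensate with members of $W$. This contradicts minimality. So some $U_i$ is unused, and $x\in C_i$.

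Conversely, suppose that (7) fails for $a_1,\dots,a_k$, and put $x:=\sum_j(\chi(a_j)+f_j)\in C$. All generators are nonnegative, and every $w_b$ has a positive coordinate at which $x$ vanishes. Thus no representation of $x$ uses a vector $w_b$. For each $i$, the $f_i$-coordinate of $x$ then forces the use of a member of $U_i$. Hence $x$ lies in no $C_i$.

(b) Write $z(a):=\sum_{c\in a}z_c$, and define

$$Z:=\{(z,u)\in[0,1]^D\times[0,1/k]^k: z(b)\ge1\text{ for all }b\in\mathcal B\},$$

$$P_i:=\{(z,u)\in Z:u_i\le z(a)\text{ for all }a\in\mathcal A_i\}.$$

Each $P_i$ contains the point with $z=(1,\dots,1)$ and $u=0$.

If $(z,u)\in Z\setminus P$, there are $a_i\in\mathcal A_i$ with $z(a_i)<1/k$ for all $i$. Then $z(\bigcup_i a_i)<1$, so $\bigcup_i a_i$ contains no member of $\mathcal B$. Thus (7) implies $P=Z$.

If (7) fails for $a_1,\dots,a_k$, let $z$ be the incidence vector of $[D]\setminus\bigcup_ia_i$. The fibre of $P$ over $z$ is $\{u\in[0,1/k]^k:\min_iu_i=0\}$, which is not convex. □

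**Theorem 6.** *Fix $k\ge2$ and $\gamma\ge1$. Suppose that convexity of the union can be decided for $k$ V-polytopes in time $n^\gamma\operatorname{poly}(d,L)$, or for $k$ H-polytopes in time $m^\gamma\operatorname{poly}(d,L)$. Then both $\forall^k\exists$-OV and $k$-OV can be solved in time $N^\gamma\operatorname{poly}(D)$.*

*In particular, $\gamma\ge k+1$ if the exponent of exhaustive search for $\forall^k\exists$-OV is optimal, and $\gamma\ge k$ under the $k$-OV hypothesis.*

**Proof.** If $\emptyset\in\mathcal B$, then (7) is trivially true. Otherwise Lemma 3 applies, which proves the claim for $\forall^k\exists$-OV.

Given an instance of $k$-OV, use the ground set $[D]\times[k]$. Replace each set $a$ of the $i$th family by $a\times\{i\}$, and put $\mathcal B:=\{\{c\}\times[k]:c\in[D]\}$. Then (7) says that every choice of $k$ sets has a common element. The new families have at most $N+D$ members each, and $(N+D)^\gamma\le N^\gamma\operatorname{poly}(D)$. □

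The last result applies to all three representations, in dimension linear in $k$. As in other hardness proofs parameterized by dimension, such as [13], each discrete choice is encoded by a vertex of a polygon.

**Theorem 7.** *Deciding whether the union of $k$ VH-polytopes in $\mathbb R^{3(k-2)}$ is nonconvex is $\mathrm W[1]$-hard with parameter $k$. Hence, unless $\mathrm{FPT}=\mathrm W[1]$, none of the V-, H- and VH-problems can be solved in time $f(k,d)$ times a fixed polynomial in the input length, for any computable $f$.*

**Proof.** We reduce from the following problem, with parameter $q$: given nonempty sets $Y_1,\dots,Y_q$ of integers, are there $a_i\in Y_i$ with $\sum_i a_i=0$?

We recall the standard reduction to it from $\kappa$-Clique. Number the vertices of the graph $0,\dots,N-1$, and assign distinct powers $\omega_{ij}$ of $N$ to the ordered pairs of distinct elements of $[\kappa]$. For each $i$, take the set of numbers $v\sum_{j\ne i}\omega_{ij}$, where $v$ is a vertex. For each $i<j$, take the set of numbers $-u\omega_{ij}-v\omega_{ji}$, where $u$ and $v$ are adjacent. In a sum of one number from each set, the coefficient of each $\omega_{ij}$ has absolute value less than $N$. The sum is therefore zero exactly when all these coefficients vanish, that is, when the choices describe a clique.

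Now let $Y_1,\dots,Y_q$ be given, and let $M$ be an integer larger than the absolute values of their elements. In $\mathbb R^{1+3q}$, use coordinates $\xi$ and $(y_{i0},y_{i1},y_{i2})$, $i\in[q]$. Let $e$ be the unit vector of $\xi$. For $b\in Y_i$, let $g_{ib}$ have $i$th block $(1,b,b^2)$ and all other coordinates zero. Let $C$ be the cone generated by $e$ and all $g_{ib}$. Define the linear forms

$$\ell_{ia}:=(1-a^2)y_{i0}+2ay_{i1}-y_{i2}-\xi,\qquad \ell_\pm:=(qM+1)\xi-\sum_{i}(My_{i0}\pm y_{i1}),$$

and the $k=q+2$ cones

$$C_i:=C\cap\{\ell_{ia}\le0\text{ for all }a\in Y_i\}\quad(i\in[q]),\qquad C_\pm:=C\cap\{\ell_\pm\le0\}.$$

Our polytopes are the sections of these cones by the $3q$-dimensional hyperplane $\xi+\sum_iy_{i0}=1$.

Both representations can be computed in polynomial time. Indeed, $C$ and each $C_i$ are products of pointed cones of dimension at most four. Each $C_\pm$ has one more inequality than $C$, and is generated by the vectors $g_{ib}$ and $(M\pm b)e+(qM+1)g_{ib}$. Since $e$ lies in every $C_i$ and every $g_{ib}$ lies in $C_\pm$, the polytopes are nonempty, and their union is convex exactly when the $k$ cones cover $C$.

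Suppose that $x=\xi e+\sum_{i,b}\lambda_{ib}g_{ib}$, with $\xi\ge0$ and $\lambda\ge0$, is uncovered. Note that $\ell_{ia}(g_{ib})=1-(a-b)^2\le0$ for $b\ne a$. Hence for each $i$ there is $a_i\in Y_i$ with

$$0<\ell_{ia_i}(x)\le\lambda_{ia_i}-\xi .$$

As all numbers $M\pm b$ are positive, it follows that

$$0<\ell_\pm(x)\le(qM+1)\xi-\sum_i(M\pm a_i)\xi=\Big(1\mp\sum_ia_i\Big)\xi$$

for both signs. The integer $\sum_ia_i$ must therefore be zero.

Conversely, let $\sum_ia_i=0$ with $a_i\in Y_i$. Choose $1<\theta<1+1/(qM)$ and put $x:=e+\theta\sum_ig_{ia_i}\in C$. Then $\ell_{ia_i}(x)=\theta-1>0$ for every $i$, and $\ell_\pm(x)=qM+1-\theta qM>0$. So $x$ is uncovered. □
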